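# How Many Parameters Can Approximate Leave-One-Out Tune? A Sharp Threshold for SLOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the SLOPE estimator
$$\hat\beta_\lambda:=\arg\min_{\beta\in\mathbb R^p}\ \frac12\sum_{i=1}^n(y_i-x_i^\top\beta)^2+\sum_{j=1}^p\lambda_j|\beta|_{(j)},\tag{1}$$
whose tuning parameter is a sequence $\lambda_1\ge\dots\ge\lambda_p\ge0$. Wang, Zhou, Maleki, Lu and Mirrokni derived an approximate leave-one-out (ALO) risk estimate for (1), as a fast substitute for leave-one-out cross validation (LOOCV). We determine when the substitution is valid, for Gaussian designs with $p/n\to\delta\in(0,1)$. Over sequences with a Benjamini–Hochberg type envelope and at most $k$ distinct values, LOOCV is uniformly consistent for every $k$, while ALO is uniformly consistent if and only if $k=o(n)$. If $k$ is proportional to $n$ and the signal is sparse or weak, minimizing ALO reports an error below the noise level and selects an estimator with constant excess risk. The reason is that changing each $\lambda_j$ by $O(1/p)$ can merge a constant fraction of the clusters of $\hat\beta_\lambda$. We construct this perturbation by partial coloring and show that the scale $1/p$ is sharp.

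## 1 Introduction

### 1.1 Motivation

LOOCV has little bias in high dimensions, but it needs $n$ refits. Wang et al. [18] proposed ALO formulas that need one fit and apply to non-differentiable regularizers. Their purpose was parameter tuning. The inaccuracies they observed occur for $n<p$, when leverages approach one, and did not affect the selected parameter.

Later work supports these formulas. Consistency was proved for smooth problems in [13] and for the elastic net in [1]. Lin et al. [9] obtained a nearly $n^{-1/2}$ rate for block penalties. Bellec [3, 4] obtained the rate $n^{-1/2}$ for every strongly convex penalty, under Gaussian designs and Lipschitz losses with Lipschitz derivative. Thus non-differentiability does little harm when the penalty is fixed in advance.

Tuning requires accuracy at a penalty chosen from the data. With many tuning parameters any criterion can overfit, so the question specific to ALO is whether it can tune every family that LOOCV can tune. SLOPE [6], the last example in [18], is a natural test. It has $p$ tuning parameters, but monotonicity makes the family statistically small. Optimizing these parameters is also known to improve prediction [8, 20].

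We show that the answer is no, and we locate the boundary.

1. LOOCV is uniformly consistent over all SLOPE weights within the envelope. ALO is uniformly consistent over every subfamily with $e^{o(n)}$ elements at resolution $1/p$. This includes the weights with $o(n)$ distinct values.
2. A perturbation of size $O(1/p)$ can lower ALO by a constant, although no leave-one-out prediction moves by more than $O(p^{-1/2})$. As a result, ALO fails over weights with $\kappa n$ distinct values, for every $\kappa>0$.
3. For sparse or weak signals, tuning such weights by ALO has constant regret. Tuning them by LOOCV has vanishing regret.

These failures occur in a correctly specified Gaussian model, with a strongly convex objective and leverages bounded away from one.

### 1.2 Other Related Work

Miolane and Montanari [12] proved uniform consistency of risk estimates for the LASSO over its single tuning parameter. Bellec [2] proved consistency of generalized cross validation (GCV) for a fixed convex penalty, and we use this theorem. LOOCV with a fixed non-differentiable penalty is analyzed in [21]. Wilson, Kasy and Mackey [19] showed that non-smoothness can reduce the accuracy of Newton approximations in fixed dimension. The optimism caused by minimizing Stein's risk estimate is studied in [5, 15].

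The degrees of freedom of SLOPE count its nonzero clusters [11]. Weights with $k$ distinct values were proposed in [20] and studied further in [7]. We know of no earlier result that separates ALO from LOOCV by a constant in the setting above, or that gives a threshold for the number of parameters ALO can tune.

### 1.3 Organization of the Paper

Section 2 describes the model and the ALO formula. Section 3 contains the positive results and Section 4 the lower bounds. Section 5 discusses their scope. The proofs are in Section 6.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean norm and $|v|_{(1)}\ge\dots\ge|v|_{(p)}$ for the sorted magnitudes of $v$. Entries with index above $p$ are zero. A *weight* is a nonnegative nonincreasing vector $\lambda\in\mathbb R^p$, and $J_\lambda(\beta)=\sum_j\lambda_j|\beta|_{(j)}$. The set $\{i+1,\dots,j\}$ is written $(i,j]$. Positive constants $c,C$ do not depend on $n$ and may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one.

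## 2 Preliminaries

### 2.1 Problem Description

The following assumption is in force except in Section 4.1.

**Assumption 2.1.** We observe $y=X\beta^*+\varepsilon$. The entries of $X\in\mathbb R^{n\times p}$ are i.i.d. $N(0,1/n)$, and $\varepsilon\sim N(0,I_n)$ is independent of $X$. The signal is deterministic with $\|\beta^*\|^2\le Bp$, and $p/n\to\delta\in(0,1)$.

Let $G=X^\top X$, and let $\hat\beta^{/i}_\lambda$ solve (1) without observation $i$. The out-of-sample error and its LOOCV estimate are
$$\mathrm{err}_\lambda=1+\frac{\|\hat\beta_\lambda-\beta^*\|^2}{n},\qquad \mathrm{loo}_\lambda=\frac1n\sum_{i=1}^n(y_i-x_i^\top\hat\beta_\lambda^{/i})^2 .$$
We consider the families
$$\mathcal W_R=\{\text{weights }\lambda:\lambda_j\le R\sqrt{\log(ep/j)}\text{ for all }j\},$$
$$\mathcal W_{R,k}=\{\lambda\in\mathcal W_R:\lambda\text{ takes at most }k\text{ distinct values}\}.$$
For suitable $R$, the family $\mathcal W_R$ contains the LASSO, OSCAR and Benjamini–Hochberg weights. We will use the sequence $q_j=\Phi^{-1}(1-j/(2p+2))$, where $\Phi$ is the standard normal distribution function. For $p\ge4$ it satisfies
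$$q\in\mathcal W_{\sqrt2},\qquad q_j-q_{j+1}\ge1/p\quad(1\le j\le p).\tag{2}$$

### 2.2 Primal and Dual Correspondence

For $\beta\in\mathbb R^p$, put $r=y-X\beta$ and $g=X^\top r$, and define the *slacks*
$$S_j=\sum_{l\le j}\big(\lambda_l-|g|_{(l)}\big),\qquad S_0=0 .$$
A *signed ordering* of a vector $v$ is a permutation $\pi$ together with signs $\sigma_j$ such that $\sigma_jv_{\pi(j)}=|v|_{(j)}$ for all $j$.

At $\beta=\hat\beta_\lambda$, take a signed ordering of $g$ and set
$$E_\lambda=\{1\le j\le p:S_j=0\},\qquad K_\lambda=|E_\lambda|,\qquad U_\lambda=\operatorname{span}\Big\{\sum_{l\le j}\sigma_le_{\pi(l)}:j\in E_\lambda\Big\}.$$
Let $H_\lambda$ be the orthogonal projection onto $XU_\lambda$. The formula of [18, Section 8.8] and its GCV counterpart are
$$\mathrm{alo}_\lambda=\frac1n\sum_{i=1}^n\frac{r_i^2}{(1-H_{\lambda,ii})^2},\qquad \mathrm{gcv}_\lambda=\frac{\|r\|^2/n}{(1-K_\lambda/n)^2}.$$
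The residual $r$ is the projection of $y$ onto the dual polyhedron, and $XU_\lambda$ is spanned by the normals of the active constraints. Hence, for fixed $X$ and $\lambda$, the map $y\mapsto X\hat\beta_\lambda$ is 1-Lipschitz and has Jacobian $H_\lambda$ almost everywhere [16, 18].

**Lemma 2.1.** *Suppose that $G$ is invertible.*

1. *A vector $\beta$ equals $\hat\beta_\lambda$ if and only if $\beta$ and $g$ have a common signed ordering, all slacks are nonnegative, and $S_j=0$ whenever $|\beta|_{(j)}>|\beta|_{(j+1)}$.*
2. *If $j\in E_\lambda$, then $|g|_{(j)}\ge\lambda_j\ge\lambda_{j+1}\ge|g|_{(j+1)}$.*
3. *The space $U_\lambda$ does not depend on the choice of signed ordering.*
4. *For any two weights, $\|\hat\beta_\lambda-\hat\beta_{\lambda'}\|\le\|G^{-1}\|_{\rm op}\|\lambda-\lambda'\|$.*

A *block* is an interval of ranks $(i,j]$ whose endpoints are consecutive elements of $E_\lambda\cup\{0\}$. The ranks after the last block form the *tail*. By part 1, the sorted magnitudes of $\hat\beta_\lambda$ vanish on the tail and are constant on each of the $K_\lambda$ blocks. We call this constant the *value* of the block.

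The count $K_\lambda$ is Stein's estimate of
$$D_\lambda=\varepsilon^\top X(\hat\beta_\lambda-\beta^*),$$
the amount of noise that has been fitted. The quantity $D_\lambda$ is Lipschitz in $\lambda$, but $K_\lambda$ is discontinuous.

## 3 Accuracy over Families of Weights

Exact LOOCV remains accurate when all $p$ parameters are tuned.

**Theorem 3.1.** *For every $R$, $\ \sup_{\lambda\in\mathcal W_R}|\mathrm{loo}_\lambda-\mathrm{err}_\lambda|\to0$ in probability.*

For ALO, the size of a family must be measured at a much finer scale. We call a deterministic family $\mathcal F\subset\mathcal W_R$ *thin* if, for every fixed $\eta>0$, it is covered by $e^{o(p)}$ Euclidean balls of radius $\eta/\sqrt p$. This radius corresponds to a precision of $\eta/p$ per coordinate.

**Theorem 3.2.** *If $\mathcal F$ is thin, then in probability*
$$\sup_{\lambda\in\mathcal F}|\mathrm{alo}_\lambda-\mathrm{err}_\lambda|\to0,\qquad\sup_{\lambda\in\mathcal F}\frac{|K_\lambda-D_\lambda|}{n}\to0 .$$

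The following subsets of $\mathcal W_R$ are thin:

- grids with $e^{o(p)}$ points;
- sets of sup-norm diameter $o(1/p)$;
- sets contained in a subspace of dimension $o(p/\log p)$, such as a path $\{t\lambda:0\le t\le t_1\}$;
- $\mathcal W_{R,k}$ with $k=o(p)$.

The third example follows from the usual volume bound, and the fourth is proved in Lemma 6.3.

## 4 Failure of the Approximation

### 4.1 The First Example: Orthogonal Design

The mechanism is easiest to see when $G=I$ and $\beta^*=0$. This example is not used in the proofs. Here $z=X^\top y$ is standard normal. Put $a_j=|z|_{(j)}$, so that $u_j=2(1-\Phi(a_j))$ are uniform order statistics. Fix $\ell>0$ and keep only the long spacings:
$$E=\{j:u_{j+1}-u_j>\ell/p\},\qquad b_j=\Big(1-\frac1p\Big)\sum_{l\in E,\ l\ge j}(a_l-a_{l+1}).$$
The sequence $a-b$ is positive and strictly decreasing. Hence $\lambda=a-b+\eta\sum_{j\notin E}(e_j-e_{j+1})$ is a weight for small $\eta>0$, where $e_{p+1}=0$. By Lemma 2.1, its fit has sorted magnitudes $b$, and $E_\lambda=E$.

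By the law of large numbers for uniform spacings, $K_\lambda/p\to e^{-\ell}$, and the long spacings fill a limiting fraction $s=(1+\ell)e^{-\ell}$ of every interval. Therefore $\|\hat\beta_\lambda-sz\|=o_P(\sqrt p)$ and
$$D_\lambda/K_\lambda\to1+\ell .$$
So tuning can make Stein's estimate too small by any constant factor.

### 4.2 Gaussian Design

Under Assumption 2.1, moving one block perturbs every coordinate of $g$, which can destroy the ordering on which the example relies. We choose many small moves whose side effects nearly cancel in all coordinates at once.

Call a random weight *invariant* if it is a measurable function of $(G,X^\top y)$. Deterministic weights are invariant.

**Theorem 4.1.** *Fix $\gamma,\kappa>0$. There are $c,C>0$ with the following property. Let $\lambda$ be an invariant weight with $\lambda_j-\lambda_{j+1}\ge\gamma/p$ for $1\le j\le p$. With high probability, if $K_\lambda\ge\kappa p$, then some weight $\lambda'$ satisfies*
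$$\|\lambda'-\lambda\|_\infty\le\frac Cp,\qquad\|\hat\beta_{\lambda'}-\hat\beta_\lambda\|_\infty\le\frac Cp,\qquad\max_i\big|x_i^\top(\hat\beta^{/i}_{\lambda'}-\hat\beta^{/i}_\lambda)\big|\le\frac C{\sqrt p},$$
*and yet $\mathrm{alo}_{\lambda'}\le\mathrm{alo}_\lambda-c$.*

For deterministic $\lambda\in\mathcal W_R$, Theorem 3.2 shows that the radius $C/p$ cannot be replaced by $o(1/p)$. The restriction on the number of distinct values is also sharp.

**Theorem 4.2.**

1. *If $k=o(p)$, then for every $R$, $\ \sup_{\lambda\in\mathcal W_{R,k}}|\mathrm{loo}_\lambda-\mathrm{alo}_\lambda|\to0$ in probability.*
2. *For every $\kappa\in(0,1]$ there are $R,c>0$, depending only on $\kappa,\delta,B$, such that if $k\ge\kappa p$, then w.h.p.*
$$\sup_{\lambda\in\mathcal W_{R,k}}(\mathrm{loo}_\lambda-\mathrm{alo}_\lambda)\ge c .$$

Part 2 holds for every signal allowed by Assumption 2.1. The error is an underestimate, which is the direction that misleads a minimizer.

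### 4.3 Consequences for Tuning

Define the *regret* of a weight $\lambda$ as $\mathrm{err}_\lambda-\min_{\mu\in\mathcal W_R}\mathrm{err}_\mu$. A criterion *selects* $\hat\lambda\in\mathcal W_{R,k}$ if $\hat\lambda$ minimizes it over $\mathcal W_{R,k}$ up to $o_P(1)$. We call the signal *$\alpha$-compressible* if
$$\beta^*=\beta^{(1)}+\beta^{(2)},\qquad\|\beta^{(1)}\|_0\le\alpha p,\qquad\|\beta^{(2)}\|^2\le\alpha p .$$
This covers pure noise, weak dense signals, and sparse signals of any fixed signal-to-noise ratio.

**Theorem 4.3.** *Let $R\ge3$ and $k\to\infty$.*

1. *A weight selected by LOOCV has regret $o_P(1)$. If $k=o(p)$, so does a weight selected by ALO.*
2. *For every $\kappa\in(0,1]$ there are $\alpha,c_1,c_2>0$, depending only on $\kappa$ and $\delta$, such that the following holds. If $k\ge\kappa p$ and $\beta^*$ is $\alpha$-compressible, then w.h.p.*
$$\inf_{\lambda\in\mathcal W_{3,k}}\mathrm{alo}_\lambda\le1-2c_1,$$
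*and every weight with $\mathrm{alo}_\lambda\le1-c_1$ has regret at least $c_2$.*

In part 2, a weight selected by ALO has regret at least $c_2$. Its reported error is below the noise variance, which no predictor can achieve. Both conclusions persist when ALO is minimized over a larger family, including the set of all weights.

## 5 Discussion

**The failure is not caused by ties.** A dual constraint that is inactive at $\lambda'$ remains inactive at nearby weights. Their spaces $U_\lambda$ are therefore contained in $U_{\lambda'}$, and their leverages are no larger. It follows that $\mathrm{alo}_\lambda$ is upper semicontinuous. The weights at which it underestimates the error by more than a given amount form a relatively open set.

**Limitations.** The results concern squared loss, isotropic Gaussian features and $n>p$. The constants in the lower bounds have not been optimized. The bad weights depend on the data, and we do not claim that a particular local search will find them. We prove constant regret only for compressible signals, and we do not determine the rate of convergence when $k=o(n)$.

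**Summary.** Accuracy of ALO at each fixed penalty does not imply accuracy under tuning, even when LOOCV is uniformly accurate. For SLOPE, any $k$ with $1\ll k\ll n$ lets ALO attain the best error in $\mathcal W_R$. This range cannot be extended to $k$ proportional to $n$.

## 6 Proofs of the Main Results

### 6.1 Proof of Lemma 2.1

Optimality means $g\in\partial J_\lambda(\beta)$. Equivalently, $g^\top b\le J_\lambda(b)$ for all $b$, with equality at $b=\beta$. By rearrangement and summation by parts, the inequality holds for all $b$ exactly when all $S_j\ge0$. Moreover,
$$J_\lambda(\beta)-g^\top\beta=\Big[\sum_j|g|_{(j)}|\beta|_{(j)}-g^\top\beta\Big]+\sum_jS_j\big(|\beta|_{(j)}-|\beta|_{(j+1)}\big).$$
The bracket is nonnegative, and it vanishes exactly when there is a common signed ordering. This proves part 1.

Part 2 follows from $S_{j-1},S_{j+1}\ge0=S_j$.

For part 3, suppose $j\in E_\lambda$ and $|g|_{(j)}=|g|_{(j+1)}$. Then part 2 gives $S_{j-1}=S_{j+1}=0$. By induction, every rank in this tie is a block by itself. This includes the case $|g|_{(j)}=0$. Every other tie lies within one block or within the tail. So neither tie-breaking nor the signs given to zeros affect $U_\lambda$.

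For part 4, write $\beta,\beta'$ for the two solutions. Adding the two strong convexity inequalities gives
$$\|X(\beta-\beta')\|^2\le\sum_j(\lambda_j-\lambda'_j)\big(|\beta'|_{(j)}-|\beta|_{(j)}\big)\le\|\lambda-\lambda'\|\,\|\beta-\beta'\|.\qquad\square$$

### 6.2 Auxiliary Results

Let $\Omega$ be the event that the spectrum of $G$ lies in $[c,C]$, that $\max_ix_i^\top G^{-1}x_i\le(1+\delta)/2$, and that $\|y\|+\|\varepsilon\|\le C\sqrt n$. Standard Gaussian estimates give $\mathbb P(\Omega)\to1$, with spectral bounds that depend only on $\delta$.

On $\Omega$ we have $\|x_i\|\le C$ and $G-x_ix_i^\top\succeq\frac{1-\delta}2G$. For every weight, $H_{\lambda,ii}\le(1+\delta)/2$. Comparing the objective with its value at zero shows that $r$, $g$, $\hat\beta_\lambda$ and $\hat\beta^{/i}_\lambda$ have norm at most $C\sqrt p$. By Lemma 2.1, these four vectors are $C$-Lipschitz in $\lambda$. Hence
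$$|\mathrm{err}_\lambda-\mathrm{err}_{\lambda'}|+|D_\lambda-D_{\lambda'}|/n\le C\|\lambda-\lambda'\|/\sqrt p .\tag{3}$$

We use the following result of Bellec [2, Section 3, under Assumption 2.3(ii)]. Consider the linear model with $N(0,\Sigma)$ rows and $p/n$ bounded away from one from below. For squared loss and any deterministic convex penalty, let $\mathrm{df}$ be the trace of the Jacobian of $y\mapsto X\hat\beta$. Then the ratio of $n\|r\|^2/(n-\mathrm{df})^2$ to $\|\varepsilon\|^2/n+\|\Sigma^{1/2}(\hat\beta-\beta^*)\|^2$ tends to one in probability. In our setting this gives
$$\mathrm{gcv}_\lambda-\mathrm{err}_\lambda=o_P(1)\quad\text{for every deterministic sequence of weights.}\tag{4}$$

The rotation argument in the next lemma is that of [3, Proposition 2.1].

**Lemma 6.1.** *If $\lambda$ is invariant, then $r/\|r\|$ is uniform on the sphere and*
$$\mathbb P\big(\max_i|H_{\lambda,ii}-K_\lambda/n|>u\big)\le2ne^{-cnu^2}.$$
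*In particular, $\mathrm{alo}_\lambda=\mathrm{gcv}_\lambda+o_P(1)$.*

*Proof.* Let $Q$ be an independent Haar orthogonal matrix. Replacing $(X,y)$ by $(QX,Qy)$ preserves the law of the data and leaves $\lambda$, $\hat\beta_\lambda$ and $U_\lambda$ unchanged. It sends $r$ to $Qr$ and $H_\lambda$ to $QH_\lambda Q^\top$. On the unit sphere, the function $v\mapsto v^\top H_\lambda v$ is 2-Lipschitz with mean $K_\lambda/n$. Concentration on the sphere and a union bound finish the proof. $\square$

**Lemma 6.2.** *For deterministic $\lambda$ and $0<u\le1$,*
$$\mathbb P\big(\Omega,\ |K_\lambda-D_\lambda|>un\big)\le2e^{-cnu^2}.$$

*Proof.* We use the classical Gaussian change of variables (see [14]). Condition on $X$ and put $f(\varepsilon)=X(\hat\beta_\lambda-\beta^*)$. For $|t|\le1/2$, the map $\varepsilon\mapsto\varepsilon+tf(\varepsilon)$ is a bi-Lipschitz bijection with Jacobian determinant $(1+t)^{K_\lambda}$. Hence
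$$\mathbb E\big[(1+t)^{K_\lambda}\exp(-tD_\lambda-t^2\|f\|^2/2)\big]=1 .$$
We have $\log(1+t)\ge t-t^2$, and $\|f\|^2\le Cn$ on $\Omega$. So $\mathbb E[\mathbf 1_\Omega e^{t(K_\lambda-D_\lambda)}]\le e^{Cnt^2}$. Apply Markov's inequality with $t=\pm cu$. $\square$

**Lemma 6.3.** *Fix $R$.*

1. *For $0<u<1$, the set $\mathcal W_R$ has a $u\sqrt p$-net with at most $\exp(Cu^{-5/4})$ points.*
2. *If $k\to\infty$, all points of $\mathcal W_R$ are uniformly within $o(\sqrt p)$ of $\mathcal W_{R,k}$.*
3. *If $k=o(p)$, then $\mathcal W_{R,k}$ is thin.*

*Proof.* The envelope gives $\sum_j\lambda_j^{10}\le Cp$. Truncating the entries at level $T$ therefore moves $\lambda$ by at most $CT^{-4}\sqrt p$. Monotone functions with values in $[0,T]$ have $L^2$ entropy at most $CT/u$ at scale $u$, under any probability measure [17, Theorem 2.7.5]. Taking $T=Cu^{-1/4}$ proves part 1.

For part 2, truncate at $\sqrt k/2$ and round down to multiples of $1/\sqrt k$.

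For part 3, round the entries down to multiples of $\eta/p$. This moves $\lambda$ by at most $\eta/\sqrt p$. A rounded weight with $m$ distinct values is specified by its break points and by a set of $m$ distinct nonnegative integers. Their sum is at most $N=\lceil2Rp^2/\eta\rceil$. The number of rounded weights is thus at most
$$\sum_{m=1}^k\binom pm\frac1{m!}\binom{N+m}m\le\sum_{m=1}^k\Big(\frac{C_\eta\,p}m\Big)^{3m}=e^{o(p)}.\qquad\square$$

### 6.3 Proof of Theorem 3.1

First fix a deterministic sequence of weights. Put $\tau_i^2=1+\|\hat\beta^{/i}-\beta^*\|^2/n$ and $Z_i=(y_i-x_i^\top\hat\beta^{/i})/\tau_i$. Each $Z_i$ is standard normal. The full objective has subgradient $-\tau_iZ_ix_i$ at $\hat\beta^{/i}$, so $\|\hat\beta-\hat\beta^{/i}\|\le C|Z_i|$ on $\Omega$. It follows that $\max_i|\tau_i^2-\mathrm{err}_\lambda|=o_P(1)$.

Let $\hat\beta^{/12}$ be the fit without observations 1 and 2. The same argument gives $\|\hat\beta^{/1}-\hat\beta^{/12}\|=O_P(1)$. This difference is independent of $x_1$, so its inner product with $x_1$ is $o_P(1)$. The same holds with 1 and 2 exchanged. Thus $(Z_1,Z_2)$ is within $o_P(1)$ of the two standardized held-out residuals of $\hat\beta^{/12}$, which are independent standard normals. Since $\mathbb EZ_1^4Z_2^4\le105$, uniform integrability gives $\operatorname{Cov}(Z_1^2,Z_2^2)\to0$. By exchangeability, $n^{-1}\sum_iZ_i^2\to1$ in probability. Hence $\mathrm{loo}_\lambda-\mathrm{err}_\lambda=o_P(1)$.

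To obtain uniformity, condition on all observations except the $i$th, and suppose that $G-x_ix_i^\top\succeq cI$. Then $\lambda\mapsto x_i^\top\hat\beta_\lambda^{/i}$ is a centered Gaussian process. Its increments have standard deviation at most $C\|\lambda-\lambda'\|/\sqrt p$. Let $M_i$ be its largest absolute increment over pairs in $\mathcal W_R$ at distance at most $u\sqrt p$. Dudley's bound [17, Corollary 2.2.8], Lemma 6.3 and Gaussian concentration give
$$\mathbb E[\mathbf 1_\Omega M_i^2]\le C\Big(\int_0^uv^{-5/8}\,dv\Big)^2+Cu^2\le Cu^{3/4}.$$
For every such pair, $|\sqrt{\mathrm{loo}_\lambda}-\sqrt{\mathrm{loo}_{\lambda'}}|^2\le n^{-1}\sum_iM_i^2$. Apply the pointwise result on a $u\sqrt p$-net, whose size is bounded in $n$. Then use (3) and Markov's inequality, and let $u\to0$. $\square$

### 6.4 Proof of Theorem 3.2

The main step is that the leverages are stable below the scale $1/p$, except with exponentially small probability. As in [1, 9], we count the constraints that are close to changing status.

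**Lemma 6.4.** *For every $u\in(0,1)$ there is $\eta>0$ such that the following holds for large $n$ and every deterministic weight $\lambda$. On $\Omega$, outside an event of probability at most $e^{-p}$, all weights $\lambda'$ with $\|\lambda'-\lambda\|\le\eta/\sqrt p$ satisfy*
$$\sum_i|H_{\lambda',ii}-H_{\lambda,ii}|\le un .$$

*Proof.* Put $z=\hat\beta_\lambda+g$, $a_j=|z|_{(j)}$, $b_j=|\hat\beta_\lambda|_{(j)}$ and $w=a-\lambda$. Let $(\pi,\sigma)$ be a common signed ordering of $\hat\beta_\lambda$ and $g$. It also orders $z$, and $a_j=b_j+|g|_{(j)}$. The slacks vanish at both ends of a block $I$, so the value of the block equals the average $\bar w_I$ of $w$ over $I$.

Let $L=\lceil25/u\rceil$ and let $\tau>0$ be small. Call a rank $j$ *fragile* if $a_j-a_{j+1}\le\tau/p$, or if
$$|\bar w_{(i,j]}-\bar w_{(j,l]}|\le\tau/p$$
for some $0\le i<j<l\le p$ with $j-i\le L$ and $l-j\le L$. Since $\lambda$ is fixed, fragility depends only on $z$.

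*Step 1: few ranks are fragile.* Suppose first that $z$ is replaced by a vector $\tilde z$ with density $2^{-p}e^{-\|\tilde z\|_1}$. The spacings $d_j=a_j-a_{j+1}$ are then independent exponentials with rates $j$, so their densities are at most $p$.

Each condition for fragility of $j$ confines an affine function of $(d_m)_{|m-j|<L}$ to an interval of length at most $2\tau/p$. The coefficient of $d_j$ in this function is one. Hence $j$ is fragile with probability at most $3\tau L^2$. These events are independent within each residue class modulo $2L$. If more than $p/L$ ranks are fragile, some class contains more than $p/(2L^2)$ of them. The probability of this is at most
$$2L\,2^p\,(3\tau L^2)^{p/(2L^2)}.\tag{5}$$

We now transfer this bound to $z$. Condition on $X$ with the spectrum of $G$ in $[c,C]$. Since $\hat\beta_\lambda=\operatorname{prox}_{J_\lambda}(z)$, we have
$$X^\top y=T(z),\qquad T(z):=z+(G-I)\operatorname{prox}_{J_\lambda}(z).$$
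The map $T$ is $C$-Lipschitz, and the density of $X^\top y$ is at most $C^p$. For a Borel set $\mathcal A\subset\{\|z\|_1\le Cp\}$ it follows that
$$\mathbb P(z\in\mathcal A\mid X)\le C^p\operatorname{vol}(T\mathcal A)\le C^p\operatorname{vol}(\mathcal A)\le C^p\,\mathbb P(\tilde z\in\mathcal A).$$
On $\Omega$ we have $\|z\|_1\le Cp$. Choose $\tau$ so that $C^p$ times (5) is at most $e^{-p}$. From now on, assume that at most $p/L$ ranks are fragile.

*Step 2: most blocks persist.* Use primes for the objects associated with $\lambda'$. The vectors $z-z'$, $a-a'$, $b-b'$ and $w-w'$ have norm at most $C\eta/\sqrt p$. Call $j$ *bad* if $j$ or $j-1$ is fragile, or if one of
$$|a_j-a'_j|,\quad|b_j-b'_j|,\quad|w_j-w'_j|,\quad|z_{\pi'(j)}-z'_{\pi'(j)}|$$
exceeds $\tau/(5p)$. There are at most $2p/L+C\eta^2p/\tau^2$ bad ranks. Choose $\eta$ so that this number is at most $3p/L$.

If $j$ is not bad, then $|\sigma'_jz_{\pi'(j)}-a_j|\le2\tau/(5p)$. Also, $a_j$ is more than $\tau/p$ away from zero and from every other $a_m$. Therefore $\pi'(j)=\pi(j)$ and $\sigma'_j=\sigma_j$.

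Call a block of either weight *good* if it has length at most $L$ and contains no bad rank. Let $(i,j]$ and $(j,l]$ be adjacent good blocks of one of the two weights. Since $j$ is not fragile, their values differ by more than $3\tau/(5p)$. For the other weight, the $j$th and $(j+1)$th magnitudes of the fit then differ by more than $\tau/(5p)$. By Lemma 2.1, $j\in E_\lambda\cap E_{\lambda'}$.

Consequently, if a block $I$ and both its neighbors are good, then $\sum_{m\in I}\sigma_me_{\pi(m)}$ lies in $U_0=U_\lambda\cap U_{\lambda'}$. For each weight, at most $4p/L$ blocks are not good. So $U_0$ has codimension at most $12p/L+2$ in both spaces.

Let $H_0$ be the projection onto $XU_0$. Then $H_\lambda-H_0$ and $H_{\lambda'}-H_0$ are positive semidefinite, each with trace at most $12p/L+2$. The sum in the lemma is at most $24p/L+4\le un$. $\square$

*Proof of Theorem 3.2.* Fix $u\in(0,1)$ and take $\eta$ from Lemma 6.4. By thinness, $\mathcal F$ has an $\eta/\sqrt p$-net consisting of $e^{o(p)}$ weights. By a union bound, the conclusions of Lemmas 6.1, 6.2 and 6.4 hold w.h.p. at all of them. Together with (3), this gives, for all $\lambda\in\mathcal F$,
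$$|K_\lambda-D_\lambda|\le3un,\qquad\frac1n\sum_i|H_{\lambda,ii}-D_\lambda/n|\le4u.\tag{6}$$
This proves the second claim.

Next take a $u\sqrt p$-net of $\mathcal W_R$ of bounded size. By (4) and Lemmas 6.1 and 6.2, w.h.p. each net point $\bar\lambda$, with residual $\bar r$, satisfies
$$|\mathrm{gcv}_{\bar\lambda}-\mathrm{err}_{\bar\lambda}|\le u,\qquad|K_{\bar\lambda}-D_{\bar\lambda}|\le un,\qquad n^{-1}\sum_i\bar r_i^4\le C.$$
Given $\lambda\in\mathcal F$, let $\bar\lambda$ be the nearest of these points. Then $\|r-\bar r\|\le Cu\sqrt n$. By (3) and (6), $n^{-1}\sum_i|H_{\lambda,ii}-K_{\bar\lambda}/n|\le Cu$. The leverages are bounded away from one, so the Cauchy–Schwarz inequality gives
$$|\mathrm{alo}_\lambda-\mathrm{gcv}_{\bar\lambda}|\le Cu+\frac Cn\sum_i\bar r_i^2\,|H_{\lambda,ii}-K_{\bar\lambda}/n|\le C\sqrt u .$$
Using (3) once more, $|\mathrm{alo}_\lambda-\mathrm{err}_\lambda|\le C\sqrt u$. Since $u$ is arbitrary, the first claim follows. $\square$

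### 6.5 Merging Blocks

We use the partial coloring theorem of Lovett and Meka [10], with its approximation parameter sent to zero by compactness.

> Let $v_1,\dots,v_N\in\mathbb R^m$ and $\chi_0\in[-1,1]^m$. Let $t_j\ge0$ satisfy $\sum_je^{-t_j^2/16}\le m/16$. Then there is $\chi\in[-1,1]^m$ with $|v_j^\top(\chi-\chi_0)|\le t_j\|v_j\|$ for all $j$, and with at least $m/2$ coordinates equal to $\pm1$.

A gap between two blocks can be closed completely, but it can be widened only slightly. We therefore need a one-sided version.

**Lemma 6.5.** *There is an absolute constant $c_*>0$ such that the following holds. Let $0<\theta\le1$ and $\theta m\ge128$, and let $v_1,\dots,v_p\in\mathbb R^m$ satisfy $\sum_j\|v_j\|^6\le c_*\theta^2m$. Then some $\chi\in[-\theta,1]^m$ has $\max_j|v_j^\top\chi|\le1$ and at least $\theta m/4$ coordinates equal to $1$.*

*Proof.* Discard the zero vectors, put $T=\lceil\log_2(4/\theta)\rceil$, and start from $\chi=0$. Call a coordinate *free* if it lies in $(-\theta,1)$.

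While more than $\theta m/4$ coordinates are free, apply the theorem to the free coordinates, after mapping $[-\theta,1]$ affinely onto $[-1,1]$. Use the restrictions of the $v_j$ with $t_j=1/(T\|v_j\|)$, and the all-ones vector with threshold zero. Since $e^{-1/x}\le6x^3$ and $\theta T^6$ is bounded,
$$1+\sum_je^{-t_j^2/16}\le1+6\cdot16^3\,T^6c_*\theta^2m\le\theta m/64$$
for small $c_*$. So the hypothesis of the theorem holds.

Each round at least halves the number of free coordinates, changes each $v_j^\top\chi$ by at most $1/T$, and preserves $\sum_\nu\chi_\nu=0$. There are at most $T$ rounds. At the end, the zero sum forces at least $\theta m/(1+\theta)\ge\theta m/2$ coordinates to differ from $-\theta$. At most $\theta m/4$ of them are free, and the others equal $1$. $\square$

**Lemma 6.6.** *For every fixed integer $M$, w.h.p. all vectors $h$ with $\|h\|_0\le M$ satisfy $\|(G-I)h\|_6\le6p^{-1/3}\|h\|$.*

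*Proof.* With high probability, all entries of $G-I$ are $O(\sqrt{\log p/p})$. Let $h$ be a unit vector supported on a set $S$ of size $M$. Then $\|Xh\|=1+o(1)$, and the coordinates of $(G-I)h$ in $S$ have $\ell_6$ norm $o(p^{-1/3})$, uniformly in $h$.

For fixed $h$, the coordinates outside $S$ equal $\|Xh\|n^{-1/2}$ times a standard normal vector. The $\ell_6$ norm of that vector is 1-Lipschitz and has mean at most $(15p)^{1/6}$. It therefore exceeds $2p^{1/6}$ with probability at most $e^{-cp^{1/3}}$.

Take a union bound over $1/2$-nets of the unit spheres of all supports, which have at most $(5p)^M$ points in total. We obtain the bound $3p^{-1/3}$ on the nets, and hence $6p^{-1/3}$ on the spheres. $\square$

The next lemma is the core of the lower bounds. For Theorem 4.3 it is essential that the exponent of $\kappa$ is below two.

**Lemma 6.7.** *There is an absolute constant $c_0>0$ such that, for fixed $\kappa\in(0,1)$, $\gamma>0$ and $A\ge1$, the design has the following property w.h.p. Let $y$ be any response and $\lambda$ any weight with $\lambda_j-\lambda_{j+1}\ge\gamma/p$ for $1\le j\le p$. If at least $\kappa p$ blocks have value at most $A\gamma\kappa$, then some weight $\lambda'$ satisfies*
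$$\max\big\{\|\lambda'-\lambda\|_\infty,\ \|\hat\beta_{\lambda'}-\hat\beta_\lambda\|_\infty\big\}\le\frac{10A\gamma}p,\qquad K_{\lambda'}\le K_\lambda-c_0\kappa^{3/2}A^{-7}p .$$

*Proof.* Put $L=\lceil36A\rceil+2$, $\theta=1/(L-2)$ and $\rho=\gamma/(16p)$. Assume the conclusion of Lemma 6.6 with $M=\lceil8L/\kappa\rceil$. That conclusion is unaffected by permuting columns or changing their signs. We may therefore assume that $\beta=\hat\beta_\lambda$ and $g$ are nonnegative and nonincreasing.

*Step 1: local moves.* From the last $\lceil\kappa p\rceil$ blocks, form at least $\kappa p/(2L)$ disjoint groups of $L$ consecutive blocks. The ranges of the values within the groups sum to at most $A\gamma\kappa$. The numbers of coordinates in the groups sum to at most $p$. By Markov's inequality, at least $\kappa p/(4L)$ groups have range at most $8LA\gamma/p$ and contain at most $8L/\kappa$ coordinates. Select
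$$m=\lfloor c'\kappa^{3/2}L^{-6}p\rfloor$$
of these groups, where $c'$ is a small absolute constant.

In the $\nu$th selected group, let $d_\nu$ be the smallest of the $L-1$ gaps between consecutive values. Then $d_\nu\le9A\gamma/p$ and $\theta d_\nu\le4\rho$. Define a vector $h_\nu$ that is supported on the group, constant on its blocks, and zero on its first and last blocks, as follows. Adding $h_\nu$ to $\beta$ closes the smallest gap and widens each of the other $L-2$ gaps by $\theta d_\nu$. These changes sum to zero, so $h_\nu$ exists. It satisfies $\|h_\nu\|_\infty\le d_\nu$ and
$$\|h_\nu\|^2/\rho^2\le CL^3/\kappa$$
with an absolute constant $C$. For $\chi_\nu\in[-\theta,1]$, adding $\chi_\nu h_\nu$ keeps all gaps nonnegative and widens none by more than $4\rho$.

*Step 2: cancelling the side effects.* Let $v_j\in\mathbb R^m$ have entries $((G-I)h_\nu)_j/\rho$. Minkowski's inequality and Lemma 6.6 give
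$$\Big(\sum_j\|v_j\|^6\Big)^{1/3}\le\sum_\nu\frac{\|(G-I)h_\nu\|_6^2}{\rho^2}\le\frac{CmL^3}{\kappa\,p^{2/3}} .$$
Thus $\sum_j\|v_j\|^6\le C(c')^2L^{-3}m\le c_*\theta^2m$ for small $c'$. Take $\chi$ from Lemma 6.5 and set
$$\Delta=\sum_\nu\chi_\nu h_\nu,\qquad\beta'=\beta+\Delta,\qquad\xi=(G-I)\Delta .$$
Then $\|\xi\|_\infty\le\rho$, and $\beta'$ is nonnegative and nonincreasing.

For each $\nu$ with $\chi_\nu=1$, delete from $E_\lambda$ the rank of the gap that was closed. Call the resulting set $E'$. The vector $\beta'$ is constant on the blocks of $E'$ and zero on the tail, and
$$|E'|\le K_\lambda-\theta m/4\le K_\lambda-c_0\kappa^{3/2}A^{-7}p .$$

*Step 3: the new weight.* Put $\mu=\lambda-\Delta$ and $f=g-\Delta$. By Step 1, $\mu_j-\mu_{j+1}\ge12\rho$ for $1\le j\le p$. The partial sums of $\mu-f$ are the original slacks. By part 2 of Lemma 2.1, $f_j-f_{j+1}\ge12\rho$ for $j\in E_\lambda$. At all other ranks $f$ has the same gaps as $g$. Hence $f$ is nonnegative and nonincreasing.

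On a block $I$ of $E'$, define
$$\lambda'_j=\mu_j-\bar\xi_I+3\rho\,\iota_j .$$
Here $\bar\xi_I$ is the average of $\xi$ over $I$, and $\iota_j$ equals $1$ on the first $\lfloor|I|/2\rfloor$ ranks, $-1$ on the last $\lfloor|I|/2\rfloor$ ranks, and $0$ otherwise. On the tail, define $\lambda'_j=\mu_j+2\rho$. Since $\|\lambda'-\mu\|_\infty\le4\rho$, the vector $\lambda'$ is a weight, and $\|\lambda'-\lambda\|_\infty\le10A\gamma/p$.

*Step 4: optimality.* We have $g':=X^\top(y-X\beta')=f-\xi$. The gaps of $f$ at the ranks in $E'$ exceed $2\rho$. So $g'$ is positive on the blocks, and sorting $|g'|$ permutes coordinates only within blocks and within the tail. In particular, $\beta'$ and $g'$ have a common signed ordering.

Let $V$ be a subset of size $t$ of a block $I$ of $E'$, and let $I_t$ consist of the first $t$ ranks of $I$. Put $t_*=\min(t,|I|-t)$. The original slack vanishes at the left end of $I$, so $\sum_Vf_j\le\sum_{I_t}f_j\le\sum_{I_t}\mu_j$. Also $|\sum_V(\xi_j-\bar\xi_I)|\le2\rho t_*$ and $\sum_{I_t}\iota_j=t_*$. Therefore
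$$\sum_{j\in V}g'_j\le\sum_{j\in I_t}\mu_j-t\bar\xi_I+2\rho t_*=\sum_{j\in I_t}\lambda'_j-\rho t_*,$$
with equality when $V=I$. If $I$ is the tail, the same argument gives $\sum_V|g'_j|\le\sum_{I_t}\lambda'_j-\rho t$.

The new slacks thus vanish on $E'$ and are positive elsewhere. By Lemma 2.1, $\hat\beta_{\lambda'}=\beta'$ and $E_{\lambda'}=E'$. $\square$

The conclusion of Lemma 6.7 is a semialgebraic condition on $(G,X^\top y,\lambda,\lambda')$, so it admits a measurable selection. If $\lambda$ is invariant, we may therefore take $\lambda'$ invariant, setting $\lambda'=\lambda$ when no suitable weight exists.

The residuals at $\lambda$ and $\lambda'$ differ by $O_P(p^{-1/2})$ in norm. Their squared norms are at least the least squares value $(1-\delta+o_P(1))n$. Lemma 6.1, applied to both weights, now gives
$$\mathrm{alo}_{\lambda'}\le\mathrm{alo}_\lambda-(1-\delta)\frac{K_\lambda-K_{\lambda'}}n+o_P(1).\tag{7}$$

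Finally, a fit with few blocks can be obtained from a weight with few distinct values.

**Lemma 6.8.** *For every $\lambda\in\mathcal W_R$ there is $\tilde\lambda\in\mathcal W_{\sqrt2R}$ with at most $2K_\lambda+2\log_2p+4$ distinct values such that $\hat\beta_{\tilde\lambda}=\hat\beta_\lambda$ and $\mathrm{alo}_{\tilde\lambda}=\mathrm{alo}_\lambda$.*

*Proof.* Let $F(j)=\sum_{l\le j}\lambda_l$. Let $\mathcal I$ consist of $E_\lambda$, zero, and the powers $1,2,4,\dots$ not exceeding $p$. Define
$$\tilde F(x)=\min_{i\in\mathcal I}\{F(i)+\lambda_{i+1}(x-i)\},\qquad\tilde\lambda_j=\tilde F(j)-\tilde F(j-1).$$
The function $\tilde F$ is concave and nondecreasing, with at most $|\mathcal I|$ linear pieces. So $\tilde\lambda$ is a weight with at most $2|\mathcal I|$ distinct values.

By concavity of $F$, we have $\tilde F\ge F$, with equality on $\mathcal I$. The slacks of $\hat\beta_\lambda$ therefore stay zero on $E_\lambda$ and positive elsewhere. Hence the fit and the set $E_\lambda$ are unchanged.

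For each $j$, the largest $i\in\mathcal I$ below $j$ satisfies $i+1\ge j/2$. Thus $\tilde\lambda_j\le\lambda_{i+1}\le R\sqrt{\log(2ep/j)}$, which gives the envelope. $\square$

### 6.6 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* We may assume $\kappa\le1$. On $\Omega$ we have $\|\hat\beta_\lambda\|^2\le Cp$, so at most $\kappa p/2$ blocks have value above $C/\sqrt\kappa$. Apply Lemma 6.7 with $\kappa/2$ in place of $\kappa$ and with $A=\max\{1,2C\gamma^{-1}\kappa^{-3/2}\}$. This gives the first two bounds. The third follows from $\|x_i\|\le C$ and $\|\hat\beta^{/i}_{\lambda'}-\hat\beta_\lambda^{/i}\|\le C\|\lambda'-\lambda\|$. The decrease of ALO follows from (7). $\square$

In the remaining proofs, $\zeta=X^\top\varepsilon=X^\top y-G\beta^*$. This vector is spherically symmetric, and $\|\zeta\|^2/p\to1$ in probability. For any nonzero spherically symmetric $v\in\mathbb R^p$, convergence of Gaussian empirical quantiles in $L^2$ gives
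$$\sum_j\Big(|v|_{(j)}-\frac{\|v\|}{\sqrt p}\,q_j\Big)^2=o_P(\|v\|^2).\tag{8}$$

*Proof of Theorem 4.2.* Part 1 follows from Theorems 3.1 and 3.2 and Lemma 6.3.

For part 2, consider the path $t\mapsto tq$. At $t=0$ the fit is least squares, so $D_0=p+o_P(p)$. By (3), w.h.p. $D_{t_0q}\ge p/2$ for a small constant $t_0>0$.

We have $\zeta^\top\beta^*=O_P(\sqrt p)$ and $tJ_q(\hat\beta_{tq})\le\|y\|^2/2$. Rearrangement and (8) therefore give, for fixed $t>0$,
$$D_{tq}\le J_q(\hat\beta_{tq})+o_P(p)\le Cp/t+o_P(p).$$
Hence w.h.p. $D_{t_1q}<\kappa p/4$ for a large constant $t_1$.

Let $\lambda=tq$, where $t$ is the smallest point of $[t_0,t_1]$ with $D_{tq}=\kappa p/4$, or $t=t_0$ if there is none. By continuity such a point exists w.h.p., and $\lambda$ is invariant. The path is thin, so Theorem 3.2 gives
$$K_\lambda=\kappa p/4+o_P(p),\qquad\mathrm{alo}_\lambda=\mathrm{err}_\lambda+o_P(1).$$

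By (2), the construction in Theorem 4.1 applies with $\gamma=t_0$. Together with (3), it yields w.h.p. a weight $\lambda'\in\mathcal W_{\sqrt2t_1+1}$ with $K_{\lambda'}\le K_\lambda$ and $\mathrm{alo}_{\lambda'}\le\mathrm{err}_{\lambda'}-c$. Lemma 6.8 turns $\lambda'$ into a weight in $\mathcal W_{2t_1+2,\,k}$ with the same ALO and the same error. Theorem 3.1 completes the proof. $\square$

### 6.7 Proof of Theorem 4.3

Part 1 follows from Theorems 3.1 and 3.2, Lemma 6.3 and (3).

For part 2, we find a weight whose fit resembles ridge regression with a small shrinkage factor $s$. Its excess error is $O(s^2)$, and it has about $sp$ blocks. Merging blocks then lowers ALO by nearly $s^{3/2}$, which is larger. In this proof $c$ and $C$ depend only on $\delta$, and all bounds hold w.h.p.

*Step 1: comparison with ridge regression.* For small fixed $s\ge0$, define
$$v=(I+sG)^{-1}\zeta,\qquad t=\|v\|/\sqrt p,\qquad\lambda=tq,\qquad\beta^\circ=\beta^{(1)}+sv .$$
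Then $\lambda$ is invariant, $\|v-\zeta\|\le Cs\sqrt p$, and $1/2\le t\le1.1$. A direct calculation gives
$$X^\top(y-X\beta^\circ)=v+G\beta^{(2)}.$$
Replacing $X$ by $XO$, with $O$ orthogonal and $\varepsilon$ fixed, sends $v$ to $O^\top v$. So $v$ is spherically symmetric. Let $g^v$ be obtained by placing $\lambda_1,\dots,\lambda_p$ along the signed ordering of $v$. By (8), $\|g^v-v\|=o_P(\sqrt p)$.

Define $g^\circ\in\partial J_\lambda(\beta^\circ)$ in the same way from a signed ordering of $\beta^\circ$, using $v$ to resolve ties and the signs of zeros. Let $m=\lfloor\alpha p\rfloor$. Outside the support of $\beta^{(1)}$, the two orderings assign the same signs, and ranks that differ by at most $m$.

At most $2m$ coordinates lie in this support or have $v$-rank at most $m$. They contribute at most $4\sum_{j\le2m}\lambda_j^2$ to $\|g^\circ-g^v\|^2$. Any other coordinate, of $v$-rank $j$, contributes at most
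$$(\lambda_{j-m}-\lambda_{j+m})^2\le\lambda_{j-m}^2-\lambda_{j+m}^2 .$$
These terms telescope, so
$$\|g^\circ-g^v\|^2\le5\sum_{j\le2m}\lambda_j^2\le C\alpha\log(e/\alpha)\,p .$$
The objective in (1) has subgradient $g^\circ-v-G\beta^{(2)}$ at $\beta^\circ$. Strong convexity now gives
$$\|\hat\beta_\lambda-\beta^\circ\|+\|\hat\beta_\lambda-\beta^*-sv\|\le C\sqrt{\alpha\log(e/\alpha)\,p}.\tag{9}$$

Now fix a small $s>0$, to be specified below. Choose $\alpha\le s^2$ so that the right side of (9) is at most $s^3\sqrt p$. Applying (9) with $0$ in place of $s$, for this same $\alpha$, shows that
$$\min_{\mu\in\mathcal W_R}\mathrm{err}_\mu\le1+s^6.\tag{10}$$

*Step 2: many blocks have small values.* By (9), $\mathrm{err}_\lambda\le1+Cs^2$ and $|D_\lambda-sp|\le Cs^2p$. The path $\{tq:1/2\le t\le1.1\}$ is thin. For small $s$, Theorem 3.2 therefore gives
$$\mathrm{alo}_\lambda\le1+Cs^2,\qquad\tfrac34sp\le K_\lambda\le2sp .$$

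Put $\ell=\sqrt{\log(1/s)}\ge1$. If $|\hat\beta_{\lambda,j}|>4s\ell$, then $\beta^{(1)}_j\ne0$, or $|v_j|>3\ell$, or $|\hat\beta_{\lambda,j}-\beta^\circ_j|>s$. Each alternative holds for at most $s^2p$ coordinates, by compressibility, spherical symmetry and (9) respectively. So at least $sp/2$ blocks have value at most $4s\ell$.

*Step 3: merging.* Apply Lemma 6.7 with $s/2$, $1/2$ and $16\ell$ in place of $\kappa$, $\gamma$ and $A$. By (7), it gives $\lambda'\in\mathcal W_2$ with $K_{\lambda'}\le2sp$ and
$$\mathrm{alo}_{\lambda'}\le1+Cs^2-cs^{3/2}\ell^{-7}\le1-2s^2,$$
provided that $s$ is small. If also $s\le\kappa/5$, Lemma 6.8 gives a weight in $\mathcal W_{3,k}$ with the same ALO. This proves the first assertion with $c_1=s^2$.

*Step 4: a small ALO forces a large error.* Let $\mu$ be any weight with $\mathrm{alo}_\mu\le1-s^2$. Its residual satisfies $\|r\|^2/n\le\mathrm{alo}_\mu$. Hence
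$$\|X(\hat\beta_\mu-\beta^*)\|\ge\|\varepsilon\|-\|r\|\ge s^2\sqrt n/3,$$
and so $\mathrm{err}_\mu\ge1+cs^4$. By (10), the regret of $\mu$ is at least $c_2=cs^4-s^6$, which is positive for small $s$. All restrictions on $s$ and $\alpha$ depend only on $\kappa$ and $\delta$. $\square$
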